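# Bounding the excess risk of near-miss learning by sorting two outputs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imbalanced classification; Excess risk; Generalization gap

## Abstract

Learning from near-miss instances is supported by an excess risk bound of Tanimoto et al. (2022), which holds for bounded linear models and any Lipschitz loss. The standard proof of such a bound combines symmetrization, an inductive contraction lemma, and an estimate of a Rademacher average. We give a short proof that uses none of the three. We resample one training instance and sort the two resulting weight vectors. This splits any learning rule into two rules that, on average, have almost the same generalization gap and a smaller variance. The bound then follows from a linear inequality for a single number. The proof is self-contained, requires no convexity, smoothness, or monotonicity of the loss, and loses nothing in the constant.

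## 1. Introduction

When one class is rare, a cost-sensitive learner puts large weights on a few instances, and its output becomes unreliable. Tanimoto et al. (2022) addressed this problem for labels that arise by thresholding a measurement, such as the height of a river. Their loss passes part of the positive weight to instances that fall just short of the threshold. Their main result, Theorem 4.1, quantifies the benefit: the excess risk is controlled by the proportion of *soft* positives, which can be much larger than that of true positives.

Their proof follows the usual route for linear prediction (Bartlett & Mendelson, 2002; Kakade et al., 2008; Meir & Zhang, 2003). The excess risk is bounded by a supremum over all models, random signs are introduced, and the loss is removed from the supremum one instance at a time. Recent expositions still take this route (Bandeira et al., 2026; Chewi, 2026), and it is the simplest earlier proof we know that covers nonconvex losses.

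A more direct idea is to replace one training instance and see how far the output moves (Bousquet & Elisseeff, 2002). The obstacle is that the minimizer of a nonconvex loss can jump across the whole parameter space. We show that one replacement is nevertheless enough, provided that we consider all learning rules together. The two outputs can be rearranged into two new rules, to which the best possible bound applies again. This gives an inequality for the best constant in terms of itself.

Our contribution is this argument. It proves the theorem in full from the Cauchy–Schwarz inequality and the bias–variance decomposition. We also repair a step of the original proof that implicitly assumes a monotone loss.

## 2. Problem statement

An instance $\xi=(x,z)$ consists of a feature vector $x\in\mathbb R^d$ and a positivity $z\in\mathbb R$, and it is positive when $z\ge0$. The training set $S=(\xi_1,\dots,\xi_N)$ is drawn i.i.d. For a temperature $T>0$, the soft label is $s=1/(1+e^{-z/T})$. The true and effective class proportions are

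$$p_+=\Pr(z\ge0),\qquad p_-=1-p_+,\qquad p_{T,+}=\mathbb E[s],\qquad p_{T,-}=\mathbb E[1-s].$$

Given costs $C_+,C_->0$, put $C_{T,\pm}=C_\pm p_\pm/p_{T,\pm}$. The proxy loss of a weight vector $w$ on one instance is

$$f(w,\xi)=C_{T,+}\,s\,\ell(w^\top x)+C_{T,-}\,(1-s)\,\ell(-w^\top x). \tag{1}$$

We write its population and empirical averages as

$$L(w)=\mathbb E_\xi[f(w,\xi)],\qquad \hat L_S(w)=\frac1N\sum_{n=1}^N f(w,\xi_n).$$

These are $L_T$ and $\hat L_T$ in Tanimoto et al. (2022), with the cost parameters of their Eq. (9).

## 3. Theoretical analysis

In this section, we state the bound, explain the idea of its proof, and relate the proof to earlier work.

### 3.1. Setup

All norms are Euclidean, and $B,X>0$ are constants.

**Assumption 1.** The weight vector ranges over the ball $\mathcal W=\{w:\|w\|\le B\}$.

**Assumption 2.** The features satisfy $\|x\|\le X$ almost surely.

**Assumption 3.** The function $\ell$ is 1-Lipschitz.

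The original assumptions also name a bound $c$ on the oscillation of $\ell$, which does not enter this theorem. As usual, the empirical minimizer is taken to be a measurable function of $S$. Ties may be broken in any way, and if this is done at random, we condition on the random seed.

### 3.2. Excess risk bound

**Theorem 3.1** (*Tanimoto et al., 2022, Theorem 4.1*). *Under Assumptions 1–3, let $\hat w$ and $w_T^*$ minimize $\hat L_S$ and $L$ over $\mathcal W$, respectively. Then*

$$\mathbb E_S\big[L(\hat w)-L(w_T^*)\big]\le\frac{2BX}{\sqrt N}\sqrt{C_+^2\frac{p_+^2}{p_{T,+}}+C_-^2\frac{p_-^2}{p_{T,-}}}. \tag{2}$$

The idea is that a rule can overfit only if its output has a large variance. Fix a new instance, and run the rule with and without that instance substituted into the training set. Let one new rule return the output that gives the instance the higher score, and let another return the remaining output. On average, the new rules retain a fraction $1-1/(2N)$ of the generalization gap. Sorting, however, pushes their means apart, and this separation uses up an amount of variance proportional to the squared gap. These two facts force the ratio of variance to squared gap to be at least of order $N$, while no rule has variance above $B^2$. Appendix A contains the complete proof.

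Substituting $C_\pm=1/(2p_\pm)$ in (2) recovers the bound for the balanced loss.

**Corollary 3.1.1** (*Balanced costs*). *If $p_\pm>0$ and $C_\pm=1/(2p_\pm)$, then*

$$\mathbb E_S\big[L(\hat w)-L(w_T^*)\big]\le\frac{BX}{\sqrt N}\sqrt{\frac1{p_{T,+}}+\frac1{p_{T,-}}}.$$

### 3.3. Comparison with the Rademacher complexity approach

Written out in full, the earlier proof rests on three separate results.

1. The symmetrization theorem introduces $N$ new instances and $N$ random signs. Tanimoto et al. (2022) quote it from Shalev-Shwartz and Ben-David (2014).
2. The contraction lemma compares two expected suprema by induction over the instances (Ledoux & Talagrand, 1991; Meir & Zhang, 2003).
3. The Rademacher average of the ball is bounded by duality and the orthogonality of the signs.

Lemma A.1 replaces all three with one calculation involving one new instance. It has no random signs, no supremum of an empirical process, and no induction. Its only extremal quantity is the infimum of a set of nonnegative numbers, which need not be attained.

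Two devices are borrowed. Ordering a pair to remove an absolute value comes from the proof of the contraction lemma, where it is used once for each instance. Here it is used once in total. Estimating a best constant in terms of itself is a familiar technique in analysis.

The proofs also differ in the Lipschitz constant assigned to (1) as a function of the score $w^\top x$. The original proof uses the larger of the weights $C_{T,+}s$ and $C_{T,-}(1-s)$. This is valid for monotone losses, including the hinge and logistic losses, but for $\ell(t)=|t|$ the constant is the sum of the weights. We use the sum, and (A.5) shows that it gives the same bound. This repair applies equally to the original proof.

### 3.4. Connection to algorithmic stability

Our starting identity (A.1) is the replace-one formula of stability theory (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010, Lemma 11). It is normally combined with a proof that the particular algorithm is stable, for example through strong convexity. Lemma A.1 needs no such property.

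The closest statements we know also relate generalization to the spread of the output around its mean. Liu et al. (2017) show that a stable algorithm stays in a small ball around its mean output, and then apply symmetrization and contraction to that ball. Barnes et al. (2022, Theorem 5) combine the replace-one formula with the triangle inequality. For a single learner, this bounds the gap by the mean deviation of the output, with no factor that decays in $N$. For linear scores, the sorting step supplies the factor $N^{-1/2}$. We are not aware of an earlier proof that obtains it in this way.

## 4. Summary

We have reproved the excess risk bound for learning with near-miss instances, with its original constant and for every Lipschitz loss. The proof rests on one inequality between the variance and the generalization gap of an arbitrary learning rule, obtained by sorting the outputs on two neighboring training sets.

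## Appendix A. Proof of Theorem 3.1

We first prove a lemma about arbitrary learning rules. A *rule* is a measurable map $A$ from training sets of size $N$ to $\mathcal W$. It may depend on the order of the instances. Its gap and variance are

$$\gamma(A)=\mathbb E_S\big[(L-\hat L_S)(A(S))\big],\qquad \operatorname{Var}(A)=\mathbb E_S\|A(S)-\mathbb E_SA(S)\|^2.$$

By Assumptions 1–3, the losses and outputs are almost surely bounded, so these expectations are finite.

**Lemma A.1** (*Gap and variance*). *Suppose that a vector $v(\xi)$ and a constant $V>0$ satisfy*

$$|f(w,\xi)-f(w',\xi)|\le|v(\xi)^\top(w-w')|\quad\text{for all }w,w'\in\mathcal W,\qquad \mathbb E\|v(\xi)\|^2\le V^2.$$

*Then every rule $A$ satisfies $\gamma(A)^2\le 4V^2\operatorname{Var}(A)/N$.*

**Proof.** We may assume that some rule has a nonzero gap. Let $\kappa\in[0,\infty)$ be the infimum of $\operatorname{Var}(A)/\gamma(A)^2$ over such rules. Then $\operatorname{Var}(A)\ge\kappa\gamma(A)^2$ for every rule, and it suffices to show that $\kappa\ge N/(4V^2)$.

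Fix a rule $A$ with gap $\gamma\ne0$ and mean output $m$. Draw a new instance $\xi$ and a uniform index $J\in\{1,\dots,N\}$, independently of each other and of $S$. Let $S'$ be $S$ with $\xi_J$ replaced by $\xi$, and put $W=A(S)$ and $W'=A(S')$. By definition, $\gamma=\mathbb E f(W,\xi)-\mathbb E f(W,\xi_J)$. Swapping $\xi$ and $\xi_J$ preserves the joint distribution and exchanges $W$ with $W'$. Applying this swap to either term gives

$$\gamma=\mathbb E\big[f(W,\xi)-f(W',\xi)\big]=\mathbb E\big[f(W',\xi_J)-f(W',\xi)\big]. \tag{A.1}$$

For each fixed $(J,\xi)$, both $W$ and $W'$ are functions of $S$. We can therefore define two rules by

$$\big(A_+(S),A_-(S)\big)=\begin{cases}(W,W')&\text{if }v(\xi)^\top W\ge v(\xi)^\top W',\\ (W',W)&\text{otherwise.}\end{cases}$$

Let $m_\pm$ be their mean outputs and $\gamma_\pm$ their gaps. These quantities and $\operatorname{Var}(A_\pm)$ are averages over $S$ alone, so they are functions of $(J,\xi)$.

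*The means separate.* The first equality in (A.1), the sorting, and the Cauchy–Schwarz inequality give

$$|\gamma|\le\mathbb E\big|v(\xi)^\top(W-W')\big|=\mathbb E\big[v(\xi)^\top(m_+-m_-)\big]\le V\sqrt{\mathbb E\|m_+-m_-\|^2}. \tag{A.2}$$

*The gap is nearly preserved.* Sorting does not change a sum over the two outputs. Since $\hat L_S=\hat L_{S'}+\frac1N\big(f(\cdot,\xi_J)-f(\cdot,\xi)\big)$ and $S'$ has the same distribution as $S$, the last expression in (A.1) gives

$$\mathbb E[\gamma_++\gamma_-]=\gamma+\mathbb E\big[(L-\hat L_S)(W')\big]=\Big(2-\frac1N\Big)\gamma. \tag{A.3}$$

*The variance splits.* Both $W$ and $W'$ have mean $m$ and variance $\operatorname{Var}(A)$. Applying the bias–variance decomposition to $A_\pm$ for fixed $(J,\xi)$, we obtain

$$\begin{aligned}
4\operatorname{Var}(A)&=2\,\mathbb E\big[\|A_+(S)-m\|^2+\|A_-(S)-m\|^2\big]\\
&=2\,\mathbb E\big[\operatorname{Var}(A_+)+\operatorname{Var}(A_-)+\|m_+-m\|^2+\|m_--m\|^2\big]\\
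&\ge\kappa\,\mathbb E\big[(\gamma_++\gamma_-)^2\big]+\mathbb E\|m_+-m_-\|^2\\
&\ge\kappa\Big(2-\frac1N\Big)^2\gamma^2+\frac{\gamma^2}{V^2}.
\end{aligned} \tag{A.4}$$

The third line uses $\operatorname{Var}(A_\pm)\ge\kappa\gamma_\pm^2$ and $2\|a\|^2+2\|b\|^2\ge\|a\pm b\|^2$. The fourth uses (A.2), (A.3), and $\mathbb E[Y^2]\ge(\mathbb EY)^2$.

Dividing by $\gamma^2$ and taking the infimum over $A$ yields $4\kappa\ge(2-1/N)^2\kappa+1/V^2$. Hence $1/V^2\le(4/N-1/N^2)\kappa\le4\kappa/N$. □

We now deduce the theorem. By Assumption 3, the loss (1) satisfies the Lipschitz condition of Lemma A.1 with

$$v(\xi)=\big(sC_{T,+}+(1-s)C_{T,-}\big)x.$$

Since $0\le s\le1$, convexity of the square gives

$$\mathbb E\|v(\xi)\|^2\le X^2\,\mathbb E\big[sC_{T,+}^2+(1-s)C_{T,-}^2\big]=X^2\Big(C_+^2\frac{p_+^2}{p_{T,+}}+C_-^2\frac{p_-^2}{p_{T,-}}\Big)=:V^2. \tag{A.5}$$

The rule $S\mapsto\hat w$ has variance at most $\mathbb E\|\hat w\|^2\le B^2$. It also satisfies $\mathbb E\hat L_S(\hat w)\le\mathbb E\hat L_S(w_T^*)=L(w_T^*)$. Therefore, by Lemma A.1,

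$$\mathbb E_S\big[L(\hat w)-L(w_T^*)\big]\le\gamma(\hat w)\le\frac{2BV}{\sqrt N},$$

which is (2). □
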